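# Sharp Counterfactual Fairness Bounds with Imperfect Causal Graphs: The Minimal Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual fairness compares a prediction with the one that would have been made under another value of the sensitive attribute. When the causal graph is known only up to a Completed Partially Directed Acyclic Graph (CPDAG), this counterfactual can usually only be bounded. Su et al. (2026) bound it by traversing the descendant sets of the sensitive attribute. We determine its exact range, and exactly which graphs must be examined to obtain it. The range in a DAG depends only on its *core*: the edges that touch the sensitive attribute or a causal path from it to the context. Cores can be listed with polynomial delay, and in every CPDAG every core is needed. At the individual level, omitting any one core can certify an almost maximally unfair classifier as almost perfectly fair. On a family of inputs of length $L$ where each single DAG takes polynomial time, the whole class takes time $L^{O(\log\log L)}$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor, even for approximation. We also give polynomial-time outer bounds that use descendant sets alone.

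## Introduction

Predictive models inform decisions on credit, hiring and bail, and counterfactual fairness (Kusner et al. 2017) is a standard way to audit them. Such an audit faces two sources of uncertainty. Data determine the causal Directed Acyclic Graph (DAG) only up to Markov equivalence, and even a known DAG does not determine counterfactuals.

Earlier work falls into two groups. The first *fixes the graph or the causal order*. It provides complete identification algorithms (Shpitser and Pearl 2008), fairness bounds (Wu, Zhang, and Wu 2019), and sharp bounds by optimization over response functions (Balke and Pearl 1994; Zhang, Tian, and Bareinboim 2022; Rossetto and Antonucci 2026).

The second group *works with an equivalence class*. It includes fair feature selection (Zuo et al. 2022), audits that enumerate graphs (Valério et al. 2026), and a complete algorithm for point identification of counterfactuals (Park and Lee 2026). For interventional effects, Guo and Perković (2021) found the minimal enumeration of a class. Bellot (2024) showed that, with latent confounding, many diagrams are redundant for bounding such effects.

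Closest to this paper is Proposition 1 of Su et al. (2026), which bounds the counterfactual prediction under a CPDAG by maximizing and minimizing the predictor over descendants of the sensitive attribute. Two problems remain. *First*, these bounds need not be attained. *Second*, DAGs with the same descendants can have different sharp bounds, so it is unclear which graphs must be examined. We solve both problems for finite variables without latent confounding:

- **Sharp Bounds and Minimal Enumeration.** The identified set is a union of explicit intervals, one per core. A family of DAGs yields the sharp bounds for all distributions and predictors if and only if it contains every core (Theorem 1).
- **Listing Algorithm.** Cores can be listed with polynomial delay. One graphical test decides whether descendant sets suffice (Theorem 2).
- **Optimal Running Time.** Uncertainty about orientations, on its own, forces superpolynomial time under the Exponential Time Hypothesis. Enumerating cores matches the lower bound (Theorem 3).
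- **Efficient Outer Bounds.** One transport problem per descendant set gives valid bounds. At the individual level they lie inside those of Su et al. (Proposition 1).

## Preliminaries

### Structural Causal Model

Let $V=\{S\}\cup X$, where $S$ is the sensitive attribute and $X$ is a set of $n$ features. Each variable has finitely many values, and at least two. We identify variables with vertices, and count each vertex as its own ancestor and descendant. A set is *ancestral* if it contains the parents of its members.

A *model* on a DAG $D$ consists of independent random functions $f_i$, with $V_i=f_i(V_{pa(i)})$. This is the response-function form of a structural causal model with independent exogenous variables. Let $P$ be a strictly positive distribution that factorizes according to $D$. A model induces $P$ exactly when $f_i(u)$ has law $P(V_i\mid V_{pa(i)}=u)$ for all $i$ and $u$. The laws of $f_i$ with this property form a nonempty polytope $\Lambda_i$.

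Throughout, $\mathcal G$ is a CPDAG or a maximally oriented PDAG (MPDAG), which adds background knowledge of some edge directions. It represents a nonempty set $[\mathcal G]$ of Markov equivalent DAGs. We use four known facts.

- **(F1)** DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl 1990).
- **(F2)** An edge of an MPDAG is undirected if and only if both directions occur in $[\mathcal G]$. Orienting it and applying Meek's rules gives, in polynomial time, the MPDAG of the members with that direction (Meek 1995a).
- **(F3)** For any DAG and finite state spaces, the conditional probability tables that give an unfaithful distribution form a Lebesgue null set (Meek 1995b).
- **(F4)** Some DAG of a CPDAG directs all undirected edges at $S$ away from $S$ (Maathuis, Kalisch, and Bühlmann 2009).

### Counterfactual Fairness

Fix values $s\ne s'$ and a context $Z=z$ with $Z\subseteq X$. A predictor is described by $h(v)=P(\hat Y=\hat y\mid V=v)$, and its internal randomness is independent of the model. Write $V^*=(s,X^*)$ for the variables under the intervention $S\leftarrow s$. The counterfactual quantity of a model $M$ is

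$$q(M)=P(\hat Y_{S\leftarrow s}=\hat y\mid s',z)=E[h(V^*)\mid S=s',Z=z].$$

Its fairness violation is $|q(M)-P(\hat y\mid s',z)|$.

**Definition 1 (Identified set).** $\mathcal I(D)$ is the set of values $q(M)$ over models on $D$ that induce $P$, and $\mathcal I(\mathcal G)=\bigcup_{D\in[\mathcal G]}\mathcal I(D)$. The *sharp bounds* are the minimum and maximum of $\mathcal I(\mathcal G)$.

## The Proposed Method

### Overview

The identification part of Proposition 1 of Su et al. needs a correction. Take the binary CPDAG $S-X$, with $Z=\emptyset$ and $h=X$. Their criterion declares $q$ identifiable, and their Eq. (2) gives $P(X=1\mid s')$. This is the value when $X\to S$, but when $S\to X$ the value is $P(X=1\mid s)$.

We therefore derive the identified set from the definitions. We then list the graphs it requires, determine the cost of computing it, and apply it to learning. All proofs are in the Appendix.

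### Counterfactual Inference and Identification

For a DAG $D$, let $\Delta$ be the set of features that descend from $S$, and let $N=X\setminus\Delta$. Let $K\subseteq\Delta$ be the set of features on directed paths from $S$ to $Z$, endpoints in $Z$ included. We add the subscript $D$ when needed.

**Definition 2 (Core).** The *core* of $D$ is the set of its directed edges with an endpoint in $\{S\}\cup K$.

Put $B=N\cup K$, so that $Z\subseteq B$, and let $\bar h(x_B)=E[h(V)\mid S=s,X_B=x_B]$. For $\lambda\in\prod_{i\in K}\Lambda_i$ define

$$F_D(\lambda)=\sum_{x_B,\,x_B^*}\frac{P(s',x_N)}{P(s',z)}\,\bar h(x_B^*)\prod_{i\in K}\lambda_i\big\{f:\ f(v_{pa(i)})=x_i,\ f(v^*_{pa(i)})=x_i^*\big\}.\tag{1}$$

Here $v=(s',x_B)$ and $v^*=(s,x_B^*)$, and the sum is over pairs with $x_Z=z$ and $x_N^*=x_N$.

**Theorem 1.** *Fix any $\mathcal G$, state spaces, values $s\neq s'$ and context $Z=z$.*

1. *(Identification.) $\mathcal I(\mathcal G)$ is a single point for all $P$ and $h$ if and only if $S$ has no undirected edge and no descendant in $Z$. That point is*
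$$\sum_{x_N}P(x_N\mid s',z)\,E[h(V)\mid s,x_N].$$

2. *(Sharp bounds.) $\mathcal I(D)=[\min F_D,\max F_D]$, and both ends are attained with every $\lambda_i$ a vertex of $\Lambda_i$. DAGs in $[\mathcal G]$ with the same core have the same interval.*

3. *(Every core is needed.) For each $D\in[\mathcal G]$ there are a positive faithful $P$ and a $\{0,1\}$-valued $h$, with $P(\hat y\mid s',z)=0$, such that*
$$\max\mathcal I(D)>\max\mathcal I(D')\quad\text{for all }D'\in[\mathcal G]\text{ with a different core}.$$
*If $Z=X$, or if every feature has at least three values, then for any $\varepsilon\in(0,1)$ they can be chosen so that*
$$\max\mathcal I(D)>1-\varepsilon\qquad\text{and}\qquad\mathcal I(D')\subseteq[0,\varepsilon]\ \text{ for all such }D'.$$

Replacing $h$ by $1-h$ gives part 3 for lower bounds. Thus one DAG per core is sufficient, and every sufficient family contains one DAG per core.

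Part 1 is a statement of a familiar kind (Shpitser and Pearl 2008; Park and Lee 2026), included to repair the earlier criterion. Formula (1) specializes the response-function method. The new content is the reduction to cores and its minimality.

If $Z$ contains no definite or possible descendant of $S$, cores correspond to descendant sets. In general there are many more. The complete CPDAG with $Z=X$ has $2^n$ descendant sets. It has one core for each ordered list of distinct features, and hence $\lfloor e\,n!\rfloor$ cores.

### Finding All Cores

Algorithm 1 uses the branching scheme of Guo and Perković (2021), with a different rule for choosing edges.

**Algorithm 1:** $\mathrm{Cores}(\mathcal G)$

1. Let $\hat K$ consist of $S$ and the vertices on fully directed paths from $S$ to $Z$ in $\mathcal G$.
2. If no undirected edge touches $\hat K$, output the edges that touch $\hat K$ and return.
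3. Otherwise choose such an edge. For each of its two directions, orient it, apply Meek's rules and recurse.

**Theorem 2.**

1. *Algorithm 1 outputs each core of $[\mathcal G]$ exactly once, with delay polynomial in $n$.*
2. *Let $\mathcal G$ be a CPDAG. Form $\mathcal G^+$ by directing all undirected edges at $S$ away from $S$ and applying Meek's rules. The descendant set $\Delta_D$ determines $\mathcal I(D)$ on $[\mathcal G]$, for all $P$ and $h$, if and only if Algorithm 1 does not branch on $\mathcal G^+$.*

### The Cost of Unknown Orientations

Theorem 1 leaves open whether some other method could find the sharp bounds much faster than enumeration. To isolate the cost of orientations, we consider inputs on which each single DAG is easy.

A *clique instance* has $Z=X$, and $S$ forms a clique with all its definite and possible descendants. The input consists of $\mathcal G$, the query, and rational tables for $P$ and $h$. Its length is $L\ge2^{n+1}$. Here $P$ is positive and factorizes according to $[\mathcal G]$, but need not be faithful.

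The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi, and Zane 2001).

**Theorem 3.** *On clique instances:*

1. *Each $\mathcal I(D)$ is computable in time $L^{O(1)}$, and $\mathcal I(\mathcal G)$ in time $L^{O(\log\log L)}$.*
2. *Under ETH, for any fixed $\varepsilon\in(0,1)$, no algorithm running in time $L^{o(\log\log L)}$ distinguishes $\max\mathcal I(\mathcal G)=1$ from $\max\mathcal I(\mathcal G)\le\varepsilon$. This holds even when all variables are binary, $\mathcal G$ is a CPDAG, and all its DAGs have the same descendant set.*

There are at most $2^n\le L$ descendant sets. So, under ETH, no procedure that spends polynomial time on each of them approximates the sharp bounds in this sense.

### Counterfactually Fair Learning Approach

For fixed $\lambda$, the value $F_D(\lambda)$ is linear in $h$, and the polytopes $\Lambda_i$ do not depend on $h$. By Theorem 1, a predictor has violation at most $\delta$ in every compatible model if and only if

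$$|F_D(\lambda)-P(\hat y\mid s',z)|\le\delta\quad\text{for one }D\text{ per core and all vertex tuples }\lambda.\tag{2}$$

Minimizing expected classification loss subject to (2) is a linear program. Its solution is the most accurate predictor with this guarantee. The program can be very large, and we claim no efficient optimization of (1) for a general core. The following relaxation is cheaper.

Given $D$, call a pair $(x,x^*)$ *admissible* if each feature where they differ is reached from $S$ by a directed path through features where they differ. Let $\Gamma$ be the set of distributions on admissible pairs with marginals $P(x\mid s')$ and $P(x_N^*\mid s')P(x_\Delta^*\mid s,x_N^*)$. Define the interval

$$\mathcal J(D)=\big\{E_\gamma[h(s,x^*)\mid x_Z=z]:\ \gamma\in\Gamma\big\}.$$

Bounding counterfactuals through couplings is a standard idea; see Cheridito and Eckstein (2025) for couplings adapted to a graph.

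**Proposition 1.** *$\mathcal J(D)$ contains $\mathcal I(D)$ and depends on $D\in[\mathcal G]$ only through $\Delta$. All these intervals can be computed in time polynomial in the size of the tables. For binary $S$, $\mathcal J(D)$ is the exact range of $q$ when $f_S$ is independent of $(f_i)_{i\in X}$ but the latter may be mutually dependent.*

For $Z=X$, each point of $\mathcal J(D)$ averages values of $h(s,\cdot)$ obtained by changing descendants only. Hence $\mathcal J(D)$ lies inside the bounds of Su et al., which take the extremes of those values.

## Case Study

Take the complete CPDAG on binary variables $S,X_1,X_2$, with $z=(1,1)$ and $h=\mathbb 1[X_1=X_2=0]$. On the profiles $00,01,10,11$, let

$$P(\cdot\mid s')=(0.1,0.4,0.1,0.4),\qquad P(\cdot\mid s)=(0.2,0.4,0.1,0.3).$$

There are five cores. In three of them some feature precedes $S$, so $q=0$. In the other two, Lemma 3 below writes $q$ as a product of two freely chosen factors. Their ranges are $[\frac15,1]$ and $[\frac16,\frac5{12}]$ for the order $S,X_1,X_2$. They are $[\frac18,\frac38]$ and $[\frac13,1]$ for the order $S,X_2,X_1$.

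| Method | Range for $q$ |
|---|---|
| Su et al. (2026) | $[0,1]$ |
| Proposition 1 | $[0,1/2]$ |
| Theorem 1 | $\{0\}\cup[1/30,5/12]$ |
| Order $S,X_1,X_2$ alone | $[1/30,5/12]$ |
| Order $S,X_2,X_1$ alone | $[1/24,3/8]$ |

The last two rows have the same descendant set but different bounds.

## Conclusion

Sharp counterfactual fairness bounds over an equivalence class require the orientations at the sensitive attribute and along its causal paths to the context, and no others. Descendant sets give efficient outer bounds, but they determine the sharp ones only in the case described by Theorem 2. The minimal enumeration with latent confounding remains open.

## Appendix: Proofs

### Three Lemmas

The first lemma is the usual argument about unshielded paths.

**Lemma 1.** *Let $D,D'$ be Markov equivalent with the same parents of $S$, and let $T\subseteq X$. A shortest directed path from $S$ to a given vertex, within the subgraph of $D$ induced by $T\cup\{S\}$, is also directed in $D'$. In particular $\Delta_D=\Delta_{D'}$.*

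*Proof.* The path has no chord, since a forward chord would shorten it and a backward chord would close a cycle. Its first edge has the same direction in $D'$. The first edge reversed in $D'$ would therefore create a v-structure absent from $D$, contradicting (F1). ∎

Conversely, $\Delta$ determines the parents of $S$: they are its neighbors outside $\Delta$.

**Lemma 2.** *If $D'$ is Markov equivalent to $D$ and contains the core of $D$, then they have the same $\Delta$, the same $K$ and the same core.*

*Proof.* The vertices of $\{S\}\cup K_D$ have the same parents in both graphs, so $\Delta$ agrees by Lemma 1. Directed paths from $S$ to $Z$ in $D$ lie in the core, so $K_D\subseteq K_{D'}$.

Now take such a path in $D'$. Its last vertex is in $Z\cap\Delta\subseteq K_D$. A member of $\Delta$ that is a parent of a vertex of $K_D$ is itself in $K_D$. Walking backward along the path gives $K_{D'}\subseteq K_D$. ∎

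The next lemma applies the Fréchet bounds, familiar from probabilities of causation (Tian and Pearl 2000), at each vertex.

**Lemma 3.** *Fix $v=(s',x)$. Over models on $D$ that induce $P$, the laws of $V^*$ given $V=v$ are exactly the products $\prod_{i\in X}\kappa_i(v_i^*\mid v^*_{pa(i)})$, with $v^*_S=s$, of probability kernels satisfying*

$$\kappa_i(v_i\mid v_{pa(i)})=1,\qquad \kappa_i(a\mid u)\le\frac{P(V_i=a\mid V_{pa(i)}=u)}{P(v_i\mid v_{pa(i)})}.\tag{3}$$

*Consequently, for each ancestral set $A$ containing $S$ and each profile $w$ with $w_S=s$,*

$$P(V^*=w\mid V=v)\le P(w\mid w_A)\,/\,P(v\mid v_A).\tag{4}$$

*Proof.* The event $V=v$ is the intersection of the events $f_i(v_{pa(i)})=v_i$. Given it, the $f_i$ remain independent. Let $\kappa_i(\cdot\mid u)$ be the conditional law of $f_i(u)$. The product formula and (3) follow.

Conversely, take kernels satisfying (3) and put $p=P(v_i\mid v_{pa(i)})\in(0,1)$. Draw $f_i(v_{pa(i)})$ from its required law. If it equals $v_i$, draw each other entry $f_i(u)$ from $\kappa_i(\cdot\mid u)$. Otherwise draw it from $(P(\cdot\mid u)-p\kappa_i(\cdot\mid u))/(1-p)$, which is a distribution by (3). The resulting law lies in $\Lambda_i$.

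For (4), bound the factors with $i\in A$ by one and the others by (3). ∎

We call the upper bounds in (3) *caps*.

### Proof of Theorem 1, Part 2

The sets $N\cup\{S\}$ and $B\cup\{S\}$ are ancestral, and $X_N^*=X_N$. For $x^*_N=x_N$, the event $\{S=s',X_B=x_B,X_B^*=x_B^*\}$ is the intersection of $\{S=s',X_N=x_N\}$ with the events on $f_i$, $i\in K$, displayed in (1). These events are independent.

None of them involves the functions of $R=X\setminus B$. Given them, $X_R^*$ therefore has law

$$\prod_{i\in R}P(x_i^*\mid v^*_{pa(i)})=P(x_R^*\mid s,x_B^*).$$

Hence $q(M)=F_D(\lambda)$, where $\lambda_i$ is the law of $f_i$. Every $\lambda$ arises from some model.

The function $F_D$ is continuous on a compact convex set, so its range is a closed interval. It is affine in each $\lambda_i$, so the coordinates of an optimizer can be moved to vertices one at a time. Finally, (1) involves $D$ only through $N$, $K$ and the parent sets of $K$. The core determines these by Lemma 2. ∎

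### Proof of Theorem 1, Part 3

Relabel values so that every variable has the values $0$ and $1$, with $s'=1$, $s=0$ and $z=(1,\dots,1)$. If every feature has a third value, call it $2$ and use the *ternary version* below. Otherwise use the *binary version*. The sets $\Delta,N,K$ and $pa(\cdot)$ refer to $D$.

**Step 1: a degenerate model.** Fix $\eta\in(0,1)$ and take independent bits $\xi_i$. Let $\xi_S$ be fair, let $\Pr(\xi_i=1)=\eta$ for $i\in K\cup pa(S)$, and let $\xi_i=1$ for all other $i$. The *inputs* of $i\in\Delta$ are its parents in $\Delta\cup\{S\}$; there is at least one. Define a model $M_0$ on $D$, with distribution $P_0$, as follows.

- For $i\in N$, $V_i=\xi_i$.
- $S=1$ if $\xi_S=1$ and all parents of $S$ equal $1$. Otherwise $S=0$.
- For $i\in\Delta$ with $\xi_i=1$, $V_i=\mathbb 1[\text{all inputs equal }1]$.
- For $i\in\Delta$ with $\xi_i=0$, $V_i=2$ in the ternary version, and $V_i=\mathbb 1[\text{all inputs equal }0]$ in the binary version.

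Both versions have the following property.

$(\ast)$ If $i\in\Delta$ has value $1$ and has an input equal to $1$, then $\xi_i=1$ and all its inputs equal $1$.

Let $\mathbf 1$ be the all-ones profile. Let $w$ equal $1$ on $N$ and $0$ on $\Delta\cup\{S\}$, and let $h$ be the indicator of $w$. Since $w_S=s$, the factual probability $P(\hat y\mid s',z)$ is zero for every $P$.

We have $V=\mathbf 1$ exactly when all bits are $1$, and then $V^*=w$. We have $V=w$ exactly when $\xi_S$ is the only zero bit. Thus

$$P_0(\mathbf 1)=P_0(w)>0,\qquad q(M_0)\ge\theta:=P_0(V=\mathbf 1\mid s',z).$$

If $Z=X$, then $\theta=1$. In the ternary version, $V_i=1$ with $i\in\Delta$ forces $\xi_i$ and all inputs to be $1$. So $S=1$ and $Z=z$ force all bits to be $1$, and again $\theta=1$.

In the binary version, suppose $S=1$ and exactly one $j\in K$ has $\xi_j=0$. Then all descendants of $j$ equal $0$, so $Z\ne z$. Therefore

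$$1-\theta\le\binom{|K|}{2}(1-\eta)^2\,\eta^{-|K|}.\tag{5}$$

**Step 2: all other cores.** Let $D'$ have a different core, with parent sets $pa'(\cdot)$. We find a function $\beta$, continuous at $P_0$ and with $\beta(P_0)\le\eta$, such that

$$P(V^*=w\mid V=\mathbf 1)\le\beta(P)$$

in every model on $D'$ that induces a positive $P$.

*Case 1: a child $c$ of $S$ in $D$ is a parent of $S$ in $D'$.* The intervention cannot change $V_c$, but $w_c=0$. Take $\beta=0$.

*Case 2: a parent $a$ of $S$ in $D$ is a child of $S$ in $D'$.* By (3) we may take

$$\beta(P)=P(V_a=1\mid w_{pa'(a)})\,/\,P(V_a=1\mid\mathbf 1_{pa'(a)}).$$

Under $P_0$ the denominator is $1$, because $S\in pa'(a)$ and $S=1$ forces $V_a=1$.

For the numerator, take any profile with $S=0$ and $V_a=1$, and change $V_a$ to $0$. In the factorization of $P_0$ along $D$, the factor of $a$ goes from $\eta$ to $1-\eta$. The factor of $S$ becomes $1$, and no other factor changes. Summing over the profiles that agree with $w$ on $pa'(a)$ shows that the numerator is at most $\eta$.

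*Case 3: $S$ has the same parents in both graphs.* Then $\Delta$ is common to both, and every edge between $\Delta$ and its complement points into $\Delta$. By Lemma 2, $D'$ reverses some edge $j\to c$ of the core of $D$. Both ends lie in $\Delta$ and one lies in $K$. As $c\in K$ implies $j\in K$, we have $j\in K$.

Let $A$ be the set of vertices that do not descend from $j$ in $D'$. It is ancestral in $D'$, contains $N\cup\{S,c\}$, and omits $j$. By (4) we may take

$$\beta(P)=\frac{P(w)\,P(\mathbf 1_A)}{P(\mathbf 1)\,P(w_A)}.$$

Every $i\in(A\cap\Delta)\cup\{j\}$ has an input in $A$. Indeed, the vertex before $i$ on a shortest directed path from $S$ in $D'$ lies in $A$, and it is a parent of $i$ in $D$ by Lemma 1.

Put $\pi=\frac12\eta^{|pa(S)|}$. This is the $P_0$-probability of $\{X_N=\mathbf 1,S=0\}$ and also of $\{X_N=\mathbf 1,S=1\}$.

Suppose $X_N=\mathbf 1$, $S=0$ and $\xi=1$ on $K\cap A$. By induction along $D$, each vertex of $A\cap\Delta$ has an input equal to $0$, and so equals $0$. Hence

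$$P_0(w_A)\ge\pi\,\eta^{|K\cap A|}.$$

Suppose instead that $V_A=\mathbf 1$. Then $(\ast)$ applies to every vertex of $A\cap\Delta$, so $\xi=1$ on $K\cap A$. At $c$ it also gives $V_j=1$. It then applies to $j$ and gives $\xi_j=1$. Hence

$$P_0(\mathbf 1_A)\le\pi\,\eta^{|K\cap A|+1}.$$

Since $P_0(\mathbf 1)=P_0(w)$, we get $\beta(P_0)\le\eta$.

**Step 3: perturbation.** Write $\theta(P)=P(V=\mathbf 1\mid s',z)$. For positive $P$, Step 2 gives

$$\max\mathcal I(D')\le\theta(P)\beta(P)+1-\theta(P).\tag{6}$$

At $P_0$ the right side is at most $1-\theta(1-\eta)$. If $Z=X$ or the version is ternary, choose $\eta=\varepsilon/2$. This number is then $\varepsilon/2$, while $q(M_0)=1$. Otherwise choose $\eta$ so close to $1$ that (5) gives $1-\theta<\theta(1-\eta)$. This number is then strictly below $\theta\le q(M_0)$.

The conditional probability tables are a surjective affine function of the laws of the $f_i$. By (F3), there are models $M$ on $D$ arbitrarily close to $M_0$ whose distribution is positive and faithful. Both $q(M)$ and the finitely many right sides of (6) are continuous at $M_0$, since each conditioning event contains $\mathbf 1$ or $w$. The strict inequalities therefore persist. ∎

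### Proof of Theorem 1, Part 1

If $S$ has no undirected edge, all DAGs share $\Delta$ by Lemma 1. If also $Z\cap\Delta=\emptyset$, then $K=\emptyset$, and (1) is the stated constant.

If $S$ has an undirected edge, there are two cores, and part 3 gives non-identifiability.

Finally, suppose $Z\cap\Delta\neq\emptyset$, so $K\ne\emptyset$ in any $D\in[\mathcal G]$. Use the construction above. Compare $M$ with the model on $D$ that induces the same $P$ but has all entries $f_i(u)$ independent. In that model

$$P(V^*=w\mid V=\mathbf 1)=\prod_{i\in\Delta}P(w_i\mid w_{pa(i)}),$$

which equals $\eta^{|K|}\le\eta$ at $P_0$. Step 3, with this product as $\beta$, shows that its value of $q$ is below $q(M)$. ∎

### Proof of Theorem 2

*Part 1.* An edge chosen for branching lies in the core of every DAG of the current class. The two branches thus have disjoint sets of cores, and both are nonempty by (F2).

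At a leaf, all DAGs have the same parents of $S$. By Lemma 1 and (F2), every vertex of their common $\Delta$ is reached from $S$ by a fully directed path. So $Z\cap\Delta\subseteq\hat K$.

Let $D$ belong to the leaf. If $i\in\Delta$ is a parent in $D$ of a vertex of $\hat K$, that edge is already directed, so $i\in\hat K$. Walking backward along paths gives $\hat K=\{S\}\cup K_D$. The output is therefore the core of every DAG in the leaf.

The recursion depth is at most the number of edges, and every leaf produces output. The delay is thus polynomial.

*Part 2.* The class $[\mathcal G^+]$ is nonempty by (F4), and has a single descendant set. If the algorithm branches, this class has two cores, and Theorem 1(3) separates their intervals.

Conversely, suppose $D,D'\in[\mathcal G]$ have the same $\Delta$ but different intervals. Their cores differ, so by Lemma 2 some $i\in K_D$ has different parents in them. Take $D^+\in[\mathcal G^+]$. In both $D$ and $D'$, reorient the edges inside $N\cup\{S\}$ as in $D^+$.

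No edge enters $N\cup\{S\}$ from $\Delta$. So the new graphs are acyclic and have the same v-structures as before. They direct all undirected edges at $S$ outward, and hence lie in $[\mathcal G^+]$. In the first, $i$ is still on a directed path from $S$ to $Z$, and its parents still differ between the two. Thus $[\mathcal G^+]$ has two cores, and the algorithm branches. ∎

### Proof of Theorem 3

*Part 1.* In each DAG, $\Delta$ is totally ordered, and each member has $S$ and all earlier members as parents. Features in $N$ keep their observed values. Because $s\ne s'$, the equality in (3) never applies to a counterfactual history in $\Delta$. By Lemma 3, the law of the next feature can be chosen separately after each history, subject only to its caps.

Backward induction now finds the maximum, as in nested transport (Pflug and Pichler 2012). At each history, fill the caps in decreasing order of continuation value. The minimum is symmetric. There are $O(L)$ histories, and the values have polynomial bit length, being sums of at most $L$ products of kernel entries and values of $h$. There are at most $(n+1)!=L^{O(\log\log L)}$ cores. ∎

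For part 2 we store a satisfying assignment in the unknown order of a clique, and let the counterfactual process verify it. Storing data in permutations follows Lokshtanov, Marx, and Saurabh (2018). Deriving gaps from short protocols follows Abboud, Rubinstein, and Williams (2017). The verifier is an interactive PCP (Kalai and Raz 2008), assembled from the protocol of Aaronson and Wigderson (2009) and the interleaved-code check of Ames et al. (2017).

**Lemma 4.** *Fix $\alpha\in(0,1)$. From a 3-CNF formula with $m$ clauses one can construct, in time $2^{O(m/\log m)}$, a game with the following properties.*

- *A prover and fair public coins write a transcript of $O(m/\log m)$ bits. The owner of each position is fixed.*
- *Each transcript is either rejected or makes a claim. A claim specifies some rows of a $t\times\ell$ binary matrix, where $t=O(\log m)$ and $\ell=\Theta(m/\log m)$.*
- *Let $\mathrm{val}(W)$ be the largest probability with which a prover obtains an unrejected transcript whose claim is true of $W$. If the formula is satisfiable, some $W$ has $\mathrm{val}(W)=1$. Otherwise every $W$ has $\mathrm{val}(W)\le\alpha$.*

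*Proof.* Write assignments as $k\times\ell$ matrices $Y$ over $\mathbb F_2$, where $k=\lceil\log_2m\rceil$ and $\ell=\lceil3m/k\rceil$. Let $t$ be the least power of two with $t\ge8k$.

There is a $t\times k$ matrix $C$ such that $Cy$ has at least $t/4$ ones for every $y\ne0$. Indeed, by Hoeffding's inequality a random matrix fails with probability at most $2^ke^{-t/8}<1$. Exhaustive search finds $C$ in time $2^{O(\log^2m)}$. For every set $J$ of more than $3t/4$ rows, the submatrix $C_J$ is injective. Fix a left inverse $C_J^+$.

Arrange the clauses, with repetitions, in an $r\times r$ array, where $r=\lceil\sqrt m\rceil$. Let $\mathbb F$ be a field of size $2^b\ge6r2^t/\alpha$, with $b=O(\log m)$. Fix distinct $e_1,\dots,e_r\in\mathbb F$.

For $j\le r$ and $c\le3$, let $p^Y_{jc}$ be the polynomial of degree below $r$ whose value at $e_i$ is $0$ if $Y$ satisfies literal $c$ of clause $(j,i)$, and $1$ otherwise. For $\rho\in\mathbb F^r$ put

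$$g^Y=\sum_{j}\rho_j\,p^Y_{j1}p^Y_{j2}p^Y_{j3}.$$

For fixed $e\in\mathbb F$, each of the $3rb$ bits of the values $p^Y_{jc}(e)$ is $\mathbb F_2$-affine in $Y$. It is thus a constant plus $k$ linear forms, one in each row of $Y$. Collect all these forms as the columns of an $\ell\times3rbk$ matrix $R_e$. Then $g^Y(e)=\Phi(\rho,e,YR_e)$ for an efficiently computable function $\Phi$.

Choose a constant $d$ with $(3/4)^d\le\alpha/2$. The game has three rounds.

1. The coins choose $\rho$. The prover sends a polynomial $g$ of degree at most $3r-3$.
2. The coins choose $e$. The prover sends a $k\times3rbk$ binary matrix $H$.
3. The coins choose row indices $i_1,\dots,i_d$. The prover sends rows $\omega_1,\dots,\omega_d\in\mathbb F_2^\ell$.

Reject unless $g$ vanishes at $e_1,\dots,e_r$, $g(e)=\Phi(\rho,e,H)$, $\omega_aR_e=(CH)_{i_a}$ for all $a$, and equal indices received equal rows. The claim is that $W_{i_a}=\omega_a$ for all $a$. The transcript has $O(rbk^2+\ell)=O(m/\log m)$ bits.

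If $Y$ satisfies the formula, take $W=CY$. The prover always succeeds by sending $g^Y$, then $YR_e$, then the true rows.

Now suppose the formula is unsatisfiable, and fix $W$. Each of the at most $2^t$ assignments $Y^J=C_J^+W_J$ violates some clause $(j,i)$. So $g^{Y^J}(e_i)$ is a nonzero linear form in $\rho$, and vanishes with probability $2^{-b}$. If it does not vanish, any $g$ passing the first test differs from $g^{Y^J}$. The two then agree at $e$ with probability at most $(3r-3)2^{-b}$.

Hence, outside an event of probability at most $\alpha/2$, either $g$ fails the first test or $g(e)\ne g^{Y^J}(e)$ for all $J$. In that situation, once $H$ is sent, let $J=\{i:W_iR_e=(CH)_i\}$. If $|J|>3t/4$, then $H=C_J^+W_JR_e=Y^JR_e$, and the transcript is rejected. Otherwise a true claim passes only if all $d$ indices fall in $J$, which has probability at most $\alpha/2$. ∎

*Proof of Theorem 3, part 2.* We may assume $\varepsilon$ is rational. Apply Lemma 4 with $\alpha=\varepsilon/4$. Let $p$ be the transcript length, and put $\eta=\varepsilon/(4p)$.

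**The graph.** Let $u=O(\ell/\log\ell)$ be least with $u!\ge2^\ell$. Fix an injection from $\mathbb F_2^\ell$ into the orderings of $u$ items. For each of the $t$ rows, create a group of $u$ binary variables called *tokens*. Add transcript bits $T_1,\dots,T_p$ and auxiliary bits $I_1,\dots,I_p$. There are $O(m/\log m)$ variables in total.

Take a complete DAG on $S,T_1,\dots,T_p$ and the tokens, in that order, and add the edges $I_j\to T_j$. Let $\mathcal G$ be its CPDAG.

Every edge into $T_j$ belongs to a v-structure and is fixed. An edge from a token into $T_j$ would create a new v-structure with $I_j$. An edge from a token into $S$ would then close a cycle. Reordering the tokens changes no v-structure. So the members of $[\mathcal G]$ correspond exactly to the orders $\sigma$ of the tokens. They have the same descendant set, which forms a clique with $S$.

**The distribution and predictor.** Let $S$ be fair. Let the $I_j$ be fair and independent of each other and of everything else.

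Given $S=s'$, the remaining variables are independent. A prover bit equals $1$ with probability $\frac12$, a coin bit with probability $1-\eta$, and a token with probability $\eta$.

Given $S=s$, the transcript is uniform. Each row in its claim prescribes, through the injection, an ordering of that row's group. A rejected transcript prescribes nothing. Generate the tokens in an order that extends the prescribed ones. A token equals $1$ with probability $\eta^2$ if it has a prescribed immediate predecessor equal to $0$, and with probability $\eta$ otherwise.

This $P$ is positive and factorizes according to $[\mathcal G]$. Let $z$ be all ones. Let $h=1$ if the transcript is unrejected and all tokens equal $1$, and $h=0$ otherwise.

**The value under $\sigma$.** As in part 1, the counterfactual variables are chosen in sequence, subject to their caps. A prover bit has cap $1$ on both values, so it is free. A coin bit has cap $1/(2(1-\eta))$ on both values, so it can be fair and is never far from fair.

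Fix a transcript $\tau$. Suppose $\sigma$ agrees with all prescribed orderings. Given $s$, $\tau$ and that all earlier tokens equal $1$, the next token equals $1$ with probability $\eta$. Its cap is $1$, so all tokens can be set to $1$ with certainty.

Otherwise some token comes before its prescribed immediate predecessor in $\sigma$. Let $A$ be the set of tokens up to and including it. Splitting on the value of that predecessor gives

$$P(V_A=\mathbf 1\mid s,\tau)\le2\eta^{|A|+1}.$$

The caps for setting $A$ to all ones have product $P(V_A=\mathbf 1\mid s,\tau)/\eta^{|A|}\le2\eta$.

If the formula is satisfiable, let $\sigma$ encode a matrix of value $1$. Fair coins and the honest prover give $q=1$.

If it is unsatisfiable, take any $\sigma$. Decode it into a matrix $W$, using the zero row for a group whose order encodes nothing. Whenever $\sigma$ agrees with the prescribed orderings, the claim is true of $W$. The kernels of the prover bits define a prover strategy. The bias of the coins multiplies the probability of each transcript by at most $(1-\eta)^{-p}\le2$. Hence every model has

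$$q\le2\,\mathrm{val}(W)+2\eta\le\varepsilon.$$

The instance has length $L=2^{O(m/\log m)}$ and is built in time $2^{O(m/\log m)}$. An algorithm running in time $L^{o(\log\log L)}$ would thus decide satisfiability in time $2^{o(m)}$. ∎

### Proof of Proposition 1

Admissibility depends only on $\Delta$, by Lemma 1 with $T$ the set of differing features. Algorithm 1 with an empty context lists the at most $2^n$ descendant sets. Each end of $\mathcal J(D)$ is a linear program with one variable per admissible pair.

Suppose $f_S$ is independent of $(f_i)_{i\in X}$. A feature can change only if a parent changes, so $(X,X^*)$ is admissible given $S=s'$. Both $X^*$ and $X_N$ are functions of $(f_i)_{i\in X}$, while $S$ is a function of $X_N$ and $f_S$. Thus $S$ and $X^*$ are independent given $X_N$. Since $X^*=X$ when $S=s$,

$$P(X^*=x^*\mid s')=P(x_N^*\mid s')\,P(x_\Delta^*\mid s,x_N^*).$$

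So the law of $(X,X^*)$ given $S=s'$ lies in $\Gamma$.

Conversely, let $S$ be binary and $\gamma\in\Gamma$. Draw $x_N$ from $P$, and then $(x,x^*)$ from $\gamma(\cdot\mid x_N)$. With $v=(s',x)$ and $v^*=(s,x^*)$, set $f_i(v_{pa(i)})=x_i$ and $f_i(v^*_{pa(i)})=x_i^*$ for each feature $i$. Fill the other entries arbitrarily. Admissibility ensures that the two assignments agree whenever their arguments agree.

Draw $f_S$ independently from a law in $\Lambda_S$. These functions induce $P$, and $(X,X^*)$ has law $\gamma$ given $S=s'$. ∎
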